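\documentclass[10pt,a4paper]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{How Fast Can Restarted FISTA Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under quadratic growth, restart schemes for FISTA converge at a rate
$\mathcal O(e^{-K\sqrt{\mu/L}\,n})$. The constant proved for the parameter-free
scheme Free-FISTA is about $1/12$. The benchmark is $K=1/e$, obtained from a
period tuned with $\mu$. We ask how large $K$ can be made by changing only the
restart rule, and show that the answer lies between $0.44$ and $0.466$. The
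first bound follows from a discrete virial inequality, and a randomized rule
approaches it without knowing $\mu$ or $L$. The second holds for every
deterministic rule, even one that knows the minimizer. Since a Heavy-Ball scheme
with the same step-size reaches $1/2$, no such rule makes FISTA as fast as
constant inertia in the worst case. We also find the exact worst-case factor for
short restart periods. Finally, we show that Free-FISTA itself has the constant
$(\log 2)/2$, up to its backtracking factor, which is at least $74\%$ of the
best possible.
\end{abstract}

\section{Introduction}

FISTA \cite{BT} is the standard accelerated method for composite problems
\begin{equation}\label{eq:pb}
\min_{x\in\R^N}\ F(x):=f(x)+h(x).
\end{equation}
We write $F\in\mathcal H_L$ when $f$ is convex with $L$-Lipschitz gradient, $h$ is
proper, convex and lower semicontinuous, and the set $X^*$ of minimizers is not
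empty. We write $F\in\mathcal G^2_\mu$ when
\begin{equation}\label{eq:qg}
(\forall x\in\R^N)\qquad \frac\mu2\,d(x,X^*)^2\le F(x)-F^*,
\end{equation}
and we set $\kappa=\mu/L$.

On this class, resetting the inertia of FISTA from time to time gives a rate
$\mathcal O(e^{-K\sqrt\kappa\,n})$. A run of $n$ iterations multiplies the error
by at most $4/(\kappa n^2)$. Optimizing this estimate gives the period
$2e/\sqrt\kappa$ and the constant $K=1/e$ \cite{NNG}. Since $\mu$ is rarely known,
many adaptive rules have been proposed. They include the function and gradient
tests of \cite{OC}, the speed test of \cite{SBC}, and the schemes of
\cite{Alamo,FQ,HL,RG}. Free-FISTA, due to Aujol, Calatroni, Dossal, Labarri\`ere
and Rondepierre \cite{Free}, needs neither $\mu$ nor $L$. It comes with the
constant $\sqrt\rho/12$, where $\rho$ is its backtracking factor. The overview in
\cite{HB} lists $\log(15)/(4e)$ for \cite{Alamo}, $1/(2\sqrt2)$ for \cite{RG},
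and $1/e$ as the best constant known for a restart scheme. More recent work
concerns the order of the rate under unknown growth \cite{WG} or the behavior
of a particular test \cite{Bao}.

Heavy-Ball schemes, whose constant inertia is tuned with $\kappa$, have better
guarantees. With step-size $1/L$, V-FISTA reaches $K=\frac12-o(1)$ as
$\kappa\to0$ on the whole class \cite[Corollary 1]{HB}. When the minimizer is
unique, other schemes reach $2-\sqrt2$ \cite{ADR} and, for smooth functions,
$2(\sqrt2-1)$ \cite{WP}. These are comparisons between guarantees, and they do
not exclude that a better rule or a better proof lets restarts catch up. The only
limit we know of that applies to all rules is the oracle bound $K\le2$ for
strongly convex functions \cite{DT}.

\medskip

In this paper we ask how much can be gained by replacing the restart rule of
Free-FISTA with any other. Let $K^*$ be the best constant that a deterministic
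rule can guarantee for FISTA with step-size $1/L$. We replace the known range
$1/e\le K^*\le2$ by
\begin{equation}\label{eq:main}
\frac1e\ <\ 0.44\ \le\ K^*\ <\ 0.466\ <\ \frac12 .
\end{equation}
So the usual benchmark can be beaten, but the gap with Heavy-Ball schemes cannot
be closed. Both bounds come from one differential inequality for the distance to
$X^*$. It holds along every run, and we build convex functions on which it is
asymptotically an equality after every restart.

\section{Preliminaries and notations}

Let $E(x)=F(x)-F^*$ and $T_\tau(y)=\operatorname{prox}_{\tau h}(y-\tau\nabla f(y))$.
A \emph{run} of FISTA from $x_0=x_{-1}$ is the sequence
\begin{equation}\label{eq:run}
y_k=x_{k-1}+\beta_k(x_{k-1}-x_{k-2}),\qquad x_k=T_{\tau_k}(y_k),\qquad k\ge1,
\end{equation}
where $t_1=1$, $\beta_1=0$ and, for $k\ge2$,
\[
t_k=\frac{1+\sqrt{1+4(\tau_{k-1}/\tau_k)t_{k-1}^2}}{2},\qquad
\beta_k=\frac{t_{k-1}-1}{t_k}.
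\]
The step-sizes are only required to pass the backtracking test
\[
f(x_k)-f(y_k)-\ip{\nabla f(y_k)}{x_k-y_k}\le\frac{\|x_k-y_k\|^2}{2\tau_k}.
\]
This covers the constant step-size $1/L$ and the non-monotone backtracking of
\cite{SGB,CC}. In Free-FISTA, the extra Forward-Backward step and the inner loop
that follows it form one such run.

Set $A_0=0$ and $z_0=x_0$. For $k\ge1$ set $a_k=\tau_kt_k$, $A_k=\tau_kt_k^2$ and
$z_k=x_k+(t_k-1)(x_k-x_{k-1})$. Then $A_k=A_{k-1}+a_k$, $a_k^2=\tau_kA_k$ and
\begin{equation}\label{eq:avg}
A_kx_k=A_{k-1}x_{k-1}+a_kz_k,\qquad A_ky_k=A_{k-1}x_{k-1}+a_kz_{k-1}.
\end{equation}
We use the following standard facts \cite{BT,SGB,CC}.

\begin{lemma}\label{lem:std}
Along a run, for all $u\in\operatorname{dom}F$ and $k\ge1$:
\begin{enumerate}
\item[(i)] $\tau_k(F(x_k)-F(u))+\frac12\|x_k-u\|^2\le\frac12\|y_k-u\|^2$;
\item[(ii)] $A_k(F(x_k)-F(u))+\frac12\|z_k-u\|^2$ is non-increasing in $k$ and at
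most $\frac12\|x_0-u\|^2$;
\item[(iii)] $\sqrt{\tau_k}\le2\sqrt{A_k}-2\sqrt{A_{k-1}}\le2\sqrt{\tau_k}$.
\end{enumerate}
In particular $F(x_k)\le F(x_0)$ and $E(x_k)\le d(x_0,X^*)^2/(2A_k)$.
\end{lemma}

We measure the length of a run with the clock $\theta_k=2\sqrt{\mu A_k}$. For the
step-size $1/L$, item (iii) gives $\theta_k\ge k\sqrt\kappa$.

\begin{definition}[Restart rule]
A restart rule decides after each iteration whether to continue the current run
or to start a new one from the current iterate. The decision may be any function
of $L$, $\mu$, $F^*$, $X^*$, the iterates so far and the values of $F$ at these
iterates. The starting points of the runs are denoted by $r_0,r_1,\dots$
\end{definition}

This includes all schedules fixed in advance, the function, gradient and speed
tests, and Free-FISTA with constant step-size.

\begin{definition}[Best restart constant]
$K^*$ is the supremum of the numbers $K$ with the following property. For every
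small enough $\kappa$, there are a restart rule and a constant $M(\kappa)$ such
that restarted FISTA with step-size $1/L$ satisfies
$E(x_n)\le M(\kappa)e^{-K\sqrt\kappa\,n}E(x_0)$ for all $N$, all
$F\in\mathcal H_L\cap\mathcal G^2_\mu$, all $x_0$ and all $n$. Here $n$ counts the
iterations of all runs.
\end{definition}

\section{The best constant of restarted FISTA}

We first state the inequality on which the analysis rests. We then derive the two
bounds in \eqref{eq:main} and return to parameter-free schemes. The proofs are
collected in Appendix~\ref{sec:proofs}.

\subsection{A virial inequality}

The estimate $4/(\kappa n^2)$ discards the term $\|z_k-u\|^2$ in
Lemma~\ref{lem:std}(ii). The next result shows that this term cannot stay small
for long.

\begin{proposition}\label{prop:virial}
Let $F\in\mathcal H_L$, $\Delta_k=\frac12d(x_k,X^*)^2$ and $I_k=A_k^2\Delta_k$.
Along any run and for all $k\ge1$,
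\begin{equation}\label{eq:virial}
\frac{I_{k+1}-I_k}{a_{k+1}}-\frac{I_k-I_{k-1}}{a_k}+a_{k+1}A_{k+1}E(x_{k+1})
\le(a_k+a_{k+1})\bigl(\Delta_0-A_kE(x_k)\bigr).
\end{equation}
\end{proposition}

Second-order inequalities for the distance to a minimizer are classical for
inertial systems \cite{Alv}, and comparison with a moving projection onto $X^*$
is used in \cite{HB}. What matters in \eqref{eq:virial} is the balance of the
weights. It discretizes $I''+3AE\le2\Delta_0$. Hence the quantity $AE$, which is
at most $\Delta_0$ at each time, is at most $\frac23\Delta_0$ on average. This is
the virial theorem of mechanics for a potential of degree one.

Under \eqref{eq:qg} and in the limit of small steps, the function
$y(\theta)=\theta^2\Delta/\Delta_0$ satisfies
\begin{equation}\label{eq:ode}
y''+\frac3\theta\,y'+3y\le8 .
\end{equation}
Equality holds when $\Delta/\Delta_0$ is the function
\begin{equation}\label{eq:Psi}
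\Psi(\theta)=\frac{8}{3\theta^2}
\left(1-\frac{2J_1(\sqrt3\,\theta)}{\sqrt3\,\theta}\right)
=1-\frac{\theta^2}{8}+\frac{\theta^4}{128}-\cdots,
\end{equation}
where $J_1$ is the Bessel function of the first kind.

\subsection{Beating the constant $1/e$}

A solution of \eqref{eq:ode} may be large at a given time. It cannot be large at
two times that are half an oscillation apart. We use the times and the weight
\[
T_1=\frac72,\qquad T_2=\frac72+\frac{7\pi}{12}\approx5.33,\qquad p=0.339 .
\]

\begin{theorem}\label{thm:up}
There is an absolute constant $\eta\in(0,\frac1{10}]$ with the following
property. Consider a run on $F\in\mathcal H_L\cap\mathcal G^2_\mu$ with
$\mu\tau_k\le\eta$ for all $k$. Let $k_i$ be the first index such that
$\theta_{k_i}\ge T_i$. Then
\begin{equation}\label{eq:two}
p\,e^{0.44\,\theta_{k_1}}d(x_{k_1},X^*)^2
+(1-p)\,e^{0.44\,\theta_{k_2}}d(x_{k_2},X^*)^2\le d(x_0,X^*)^2 .
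\end{equation}
Consequently $K^*\ge0.44$.
\end{theorem}

At least one of the two restart times is therefore good. A rule that knows $X^*$
can tell which. Section~\ref{sec:free} shows that a coin toss does as well.

\subsection{A barrier for all restart rules}

Define
\[
K^+=\sup_{\theta>0}\ \frac1\theta\log\frac1{\Psi(\theta)} .
\]
Numerically $K^+\approx0.4635$, and Lemma~\ref{lem:Psi} gives $K^+<0.466$. The
following is our main result.

\begin{theorem}\label{thm:low}
For every $K>K^+$ there is $\kappa_0>0$ with the following property. Let
$\mu/L\le\kappa_0$, let $n\ge1$, and fix any restart rule. Then there are
$F\in\mathcal H_L\cap\mathcal G^2_\mu$ on $\R^{n+1}$, with a unique minimizer, and
$x_0\notin X^*$ such that restarted FISTA with step-size $1/L$ satisfies
\[
F(x_k)-F^*\ \ge\ e^{-K\sqrt\kappa\,k}\,\bigl(F(x_0)-F^*\bigr),\qquad 0\le k\le n .
\]
Consequently $K^*\le K^+<0.466$.
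\end{theorem}

Thus, for small $\kappa$, every rule needs in the worst case at least
$2.14\sqrt{L/\mu}\,\log(1/\varepsilon)$ iterations to reduce the error by a factor
$\varepsilon$. For short periods the two arguments meet.

\begin{corollary}\label{cor:exact}
Let $0<T\le2.2$. Restart FISTA with step-size $1/L$ every
$\lceil T/\sqrt\kappa\rceil$ iterations. Then, uniformly in $j\ge1$,
\[
\lim_{\kappa\to0}\ \sup_{N,\,F,\,r_0}
\left(\frac{d(r_j,X^*)^2}{d(r_0,X^*)^2}\right)^{1/j}=\Psi(T).
\]
\end{corollary}

\begin{remark}
The function built for Theorem~\ref{thm:low} has $f=0$. The Moreau envelope of
its part $h$, with parameter $1/L$, is $L$-smooth, has growth parameter
$\mu/(1+\kappa)$ and produces the same iterates. So for rules that do not use
function values, the barrier also holds for smooth unconstrained problems.
\end{remark}

\subsection{Parameter-free schemes}\label{sec:free}

Free-FISTA \cite[Algorithm 3]{Free} computes $r_j$ with an inner loop of length
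$n_{j-1}$. For $j\ge2$ it doubles this length when $n_{j-1}\le C/\sqrt{\kappa_j}$,
where
\[
\kappa_j=\min_{1\le i<j}\ \frac{4}{\rho(n_{i-1}+1)^2}\,
\frac{F(r_{i-1})-F(r_j)}{F(r_i)-F(r_j)} .
\]
The analysis in \cite{Free} requires $C>4/\sqrt\rho$. The endpoint gives a
constant more than four times larger than $\sqrt\rho/12$.

\begin{proposition}\label{prop:free}
Let $F\in\mathcal H_L\cap\mathcal G^2_\mu$ with $\kappa\le1$. Run Free-FISTA with
$C=4/\sqrt\rho$, initial Lipschitz estimate $L_0\le L/\rho$ and lower threshold
$L_{min}\in(0,L)$. Then
\[
E(r_j)\le M\exp\Bigl(-\frac{\log2}{2}\sqrt{\rho\kappa}\,\sum_{i<j}n_i\Bigr)E(r_0),
\]
where $M$ depends only on $\kappa$, $\rho$ and $L/L_{min}$.
\end{proposition}

To go beyond $1/e$ without knowing $\mu$ or $L$, we draw the restart time at
random. Random durations were used for Hamiltonian descent in \cite{FW}. As in
\cite{FQ,Free}, a guess of $\mu$ is lowered when the observed progress
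contradicts it.

\medskip
\noindent\textbf{Algorithm 1.} Fix $\gamma,\alpha\in(0,1)$ and a first guess
$\hat\mu=\hat\mu_0$. Repeat the following \emph{phase}, in which $r_0$ denotes the
current point and $\Theta_0=0$. For $j=1,2,\dots$:
\begin{enumerate}
\item Draw $T=T_1$ with probability $p$, and $T=T_2$ otherwise.
\item Run FISTA from $r_{j-1}$ until $2\sqrt{\hat\mu A_k}\ge T$. Use non-monotone
backtracking with factor $\rho$ and step-sizes capped at $\eta/\hat\mu$. The cap
is also the first trial step of the phase.
\item Set $r_j=x_k$, $\Theta_j=\Theta_{j-1}+2\sqrt{\hat\mu A_k}$ and
$\delta_j=F(r_{j-1})-F(r_j)$.
\item If $j\ge2$ and $\delta_j>\alpha^{-1}e^{-0.44\,\Theta_{j-2}}\delta_1$, replace
$\hat\mu$ by $\gamma\hat\mu$ and end the phase.
\end{enumerate}

\begin{corollary}\label{cor:free}
Let $F\in\mathcal H_L\cap\mathcal G^2_\mu$ with $\kappa\le\eta$, and let
$\hat\mu_0\ge\mu$. With probability at least $1-\alpha$, the iterates of
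Algorithm~1 satisfy
\[
E(x_n)\le M\,e^{-0.44\sqrt{\gamma\rho\kappa}\;n}\,E(x_0)\qquad\text{for all }n,
\]
where $M$ depends only on $\alpha$, $\gamma$ and $\hat\mu_0/\mu$.
\end{corollary}

A valid $\hat\mu_0$ is obtained as in \cite{Free}. After two preliminary runs, the
first of which ends with weight $A$, Lemma~\ref{lem:std} gives
$\mu\le A^{-1}(F(r_0)-F(r_2))/(F(r_1)-F(r_2))$.

\section{Comparison with known rates}

Table~\ref{tab} lists the constants on $\mathcal H_L\cap\mathcal G^2_\mu$ as
$\kappa\to0$. As in \cite{Free}, rejected backtracking trials are not counted.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Scheme & Needs & $K$\\ \hline\hline
Free-FISTA, analysis of \cite{Free} & -- & $0.083\sqrt\rho$\\
Free-FISTA, Proposition~\ref{prop:free} & -- & $0.346\sqrt\rho$\\
Periodic restart \cite{NNG} & $L,\mu$ & $0.367$\\
Algorithm 1, Corollary~\ref{cor:free} & random draws & $0.44\sqrt{\gamma\rho}$\\
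Any restart rule, Theorem~\ref{thm:low} & may use $L,\mu,F^*,X^*$ & less than $0.466$\\
V-FISTA \cite{HB} & $L,\mu$ & $0.5$\\ \hline
\end{tabular}
\caption{Constants in the rate $\mathcal O(e^{-K\sqrt\kappa\,n})$.}
\label{tab}
\end{table}

We do not determine $K^*$ exactly: the two bounds differ by less than $6\%$. The
thresholds $\eta$ and $\kappa_0$ come from limit arguments and are not explicit.
Theorem~\ref{thm:low} concerns the step-size $1/L$ and restarts from the current
iterate. For a randomized rule it gives a bad function for each outcome of the
draws, but it does not bound the expected rate on a function fixed in advance.

\appendix
\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:virial}}

Let $x_k^*$ be the projection of $x_k$ onto $X^*$. The affine function
$z\mapsto\|z-x_{k-1}^*\|^2-\|z-x_k^*\|^2$ is non-positive at $x_{k-1}$ and
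non-negative at $x_k$. It is therefore non-negative at $z_k$. Apply
Lemma~\ref{lem:std}(ii) between $k-1$ and $k$ with $u=x_{k-1}^*$. By induction,
\begin{equation}\label{eq:energy}
A_kE(x_k)+\tfrac12\|z_k-x_k^*\|^2\le\Delta_0 .
\end{equation}
Fix $k\ge1$ and translate so that $x_k^*=0$. By \eqref{eq:avg},
\[
I_{k-1}\le\tfrac12\|A_kx_k-a_kz_k\|^2
=I_k-a_kA_k\ip{x_k}{z_k}+\tfrac12a_k^2\|z_k\|^2 .
\]
Lemma~\ref{lem:std}(i) at index $k+1$ with $u=0$, multiplied by $A_{k+1}^2$, gives
\[
I_{k+1}+a_{k+1}^2A_{k+1}E(x_{k+1})\le\tfrac12\|A_kx_k+a_{k+1}z_k\|^2
=I_k+a_{k+1}A_k\ip{x_k}{z_k}+\tfrac12a_{k+1}^2\|z_k\|^2 .
\]
Divide these two inequalities by $a_k$ and $a_{k+1}$ respectively, add them, and
bound $\frac12\|z_k\|^2$ by \eqref{eq:energy}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:up}}

\begin{lemma}\label{lem:limit}
Consider a sequence of infinite runs, on possibly different functions, with
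$A_k\to\infty$ in each run and $\sup_k\mu\tau_k\to0$ along the sequence. View
$\Delta_k/\Delta_0$ as a function of $\theta_k$. A subsequence converges locally
uniformly on $(0,\infty)$ to a locally Lipschitz function $\Delta$ with values in
$[0,1]$. Moreover $y=\theta^2\Delta$ satisfies \eqref{eq:ode} in the sense of
distributions.
\end{lemma}

\noindent\emph{Proof.} Normalize $\Delta_0=1$ and let $s_k=\mu A_k=\theta_k^2/4$.
The mesh $s_k-s_{k-1}=\sqrt{\mu\tau_ks_k}$ tends to zero on bounded sets. By
Lemma~\ref{lem:std}(ii) and \eqref{eq:avg}, all $z_k$ and $x_k$ lie within
$\sqrt2$ of $x_0^*$. Hence $\Delta_k\le1$ and
$|\Delta_k-\Delta_{k-1}|\le4(s_k-s_{k-1})/s_k$, so the Arzel\`a--Ascoli theorem
applies.

Now multiply \eqref{eq:virial} by $\mu$ and use $E(x_k)\ge\mu\Delta_k$. The first
two terms become the jump of slope at $s_k$ of the piecewise linear interpolant
of $s_k^2\Delta_k$. Summing against a non-negative test function and passing to
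the limit gives $\frac{d^2}{ds^2}(s^2\Delta)+3s\Delta\le2$. With $s=\theta^2/4$
this is \eqref{eq:ode}. \hfill$\square$

\medskip

Let $\Delta$ be such a limit and $U=\theta^{7/2}\Delta\ge0$. Then \eqref{eq:ode}
reads $U''+(3-\frac3{4\theta^2})U\le8\theta^{3/2}$. Put $\omega=12/7$, so that
$\omega^2=3-3/(4T_1^2)$ and $T_2=T_1+\pi/\omega$. On $[T_1,T_2]$ we have
$U''+\omega^2U\le8\theta^{3/2}$. Multiply by $\sin\omega(\theta-T_1)$ and integrate
by parts twice:
\[
U(T_1)+U(T_2)\le\frac{49}{9}\int_{T_1}^{T_2}\theta^{3/2}\;
\frac\omega2\sin\omega(\theta-T_1)\,d\theta .
\]
The weight $\frac\omega2\sin\omega(\theta-T_1)$ is a probability density. Its mean
is $m=(T_1+T_2)/2$ and its variance is $v=(\pi^2/4-2)/\omega^2$. By Taylor's
formula the integral is at most
\[
m^{3/2}+\tfrac38T_1^{-1/2}v<9.28086+0.03189 .
\]
Hence $U(T_1)+U(T_2)<50.703$. On the other hand,
\[
T_1^{7/2}e^{-0.44T_1}>17.195>50.705\,p,\qquad
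T_2^{7/2}e^{-0.44T_2}>33.517>50.705\,(1-p).
\]
Therefore
\[
p\,e^{0.44T_1}\Delta(T_1)+(1-p)\,e^{0.44T_2}\Delta(T_2)<1 .
\]
If \eqref{eq:two} failed for arbitrarily small $\eta$, we could continue the
offending runs beyond $k_2$ with small constant steps. Lemma~\ref{lem:limit} would
then give a limit that violates the last inequality. This proves \eqref{eq:two}.

Finally let $\tau_k=1/L$ and $\kappa\le\eta$. Restart at $k_1$ if
$e^{0.44\theta_{k_1}}\Delta_{k_1}\le\Delta_0$, and at $k_2$ otherwise. By
\eqref{eq:two}, a run of $k$ iterations multiplies $d(\cdot,X^*)^2$ by at most
$e^{-0.44\sqrt\kappa\,k}$. Each run has $k\sqrt\kappa\le\theta_k\le6$ and
$\mu A_k\ge3$. Lemma~\ref{lem:std} then gives
$E(r_{j+1})\le\mu\,d(r_j,X^*)^2/6$, and no later iterate has a larger value.
Hence $E(x_n)\le e^{12\cdot0.44}e^{-0.44\sqrt\kappa\,n}E(x_0)$. \hfill$\square$

\subsection{Properties of $\Psi$}

We use the following classical facts \cite[Chapter 9]{AS}: $J_1>0$ on $(0,3.83]$;
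$J_3>0$ on $(0,6]$; $|J_1|,|J_2|\le1/\sqrt2$; $J_1,J_2=\mathcal O(x^{-1/2})$ at
infinity; and $2J_1(x)/x\le0.065$ for $x\ge3.8$.

\begin{lemma}\label{lem:Psi}
On $(0,\infty)$ we have $\Psi>0$ and $\Psi'<0$. As $\theta\to\infty$,
$\theta^2\Psi=\frac83+\mathcal O(\theta^{-3/2})$ and $-\Psi'/\Psi\sim2/\theta$.
Moreover $K^+<0.466$.
\end{lemma}

\noindent\emph{Proof.} With $x=\sqrt3\,\theta$ we have $d\Psi/dx=-16x^{-3}H(x)$,
where $H=1-2J_1/x-J_2$. Since $H(0)=0$ and $H'=J_3$, the function $H$ is positive
on $(0,6]$. For $x\ge6$ we have $H\ge1-(1+2/x)/\sqrt2>0$. So $\Psi$ decreases to
zero. The asymptotics follow from the same formulas.

For $\theta\le2.2$, the alternating series in \eqref{eq:Psi} gives
$\Psi\ge1-\theta^2/8\ge e^{-0.45\theta}$. For $\theta\ge2.2$ we have
$\Psi\ge c_0/\theta^2$ with $c_0=\frac83\cdot0.935$, and
$\sup_\theta\theta^{-1}\log(\theta^2/c_0)=2/(e\sqrt{c_0})<0.466$. \hfill$\square$

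\subsection{Sketch of the proof of Theorem \ref{thm:low}}

We take $L=1$ and $\mu=\kappa$. In the spirit of resisting oracles \cite{NY} and
convex interpolation \cite{THG}, we choose the iterates first and the function
afterwards. The iterates of all runs are numbered consecutively, and $\beta_k$ is
the inertial coefficient that results from the decisions of the rule. We set
$g_k=y_k-x_k$, $\Delta_k=\frac12\|x_k\|^2$ and
\begin{equation}\label{eq:h}
f=0,\qquad
h(x)=\max\Bigl\{\frac\kappa2\|x\|^2,\ \max_{1\le k\le n}\ip{g_k}{x}\Bigr\}.
\end{equation}
This function is convex, satisfies \eqref{eq:qg}, and has $X^*=\{0\}$ and $F^*=0$.
Suppose that
\begin{equation}\label{eq:cuts}
\ip{g_k}{x_l}\le\kappa\Delta_l\quad\text{for all }k,l,
\qquad\text{with equality for }l=k .
\end{equation}
Then $h(x_k)=\kappa\Delta_k$ and $g_k\in\partial h(x_k)$, so
$x_k=\operatorname{prox}_h(y_k)$. In particular, everything the rule may use to
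choose $\beta_k$ is fixed before step $k$ is built. The proof has three parts.
\begin{enumerate}
\item We define a two-parameter family of steps and reduce \eqref{eq:cuts} to two
scalar conditions per step.
\item We show that the first condition can be met, and that it makes $\Delta_k$
follow $\Psi$ after each restart. Very long runs also need occasional braking
steps.
\item We check the second condition.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:low}}\label{sec:prooflow}

\paragraph{The steps.}
Let $\mathbf e_0,\dots,\mathbf e_n$ be an orthonormal basis and
$x_0=q_0=\mathbf e_0$. The vector $q_k$ will be the part of $x_0$ that no step has
touched yet. Step $k$ has two parameters, $\chi\in[0,1]$ and $\lambda_k\ge1$. We
first set
\[
\xi_k=\chi q_{k-1}+\sqrt{\chi(1-\chi)}\,\|q_{k-1}\|\,\mathbf e_k,\qquad
q_k=q_{k-1}-\xi_k,\qquad p_k=x_{k-1}-q_k .
\]
The vectors $\xi_1,\dots,\xi_k,q_k$ are pairwise orthogonal. We then steer the
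motion towards $q_k$. We set $x_k=x_{k-1}-\ell_ku_k$, where
\[
u_k=\frac{\beta_k\ell_{k-1}u_{k-1}+\lambda_k\kappa\,p_k}
{\|\beta_k\ell_{k-1}u_{k-1}+\lambda_k\kappa\,p_k\|},\qquad
\Bigl(1+\frac\kappa2\Bigr)\ell_k=\ip{\beta_k\ell_{k-1}u_{k-1}+\kappa p_k}{u_k}.
\]
By induction $p_k$ and $u_k$ lie in the span of $\xi_1,\dots,\xi_k$. Let
$\sigma_k=\ip{x_k}{u_k}$, and let $w_k$ be the component of $p_k$ orthogonal to
$u_k$. We have the orthogonal decompositions
\begin{equation}\label{eq:dec}
x_k=q_k+\sigma_ku_k+w_k,\qquad p_k=\sigma_{k-1}u_{k-1}+w_{k-1}+\xi_k .
\end{equation}
Splitting $g_k=\ell_ku_k-\beta_k\ell_{k-1}u_{k-1}$ along $u_k$ and its orthogonal
complement gives
\begin{equation}\label{eq:g}
g_k=\kappa\bigl(p_k-\tfrac12\ell_ku_k+(\lambda_k-1)w_k\bigr).
\end{equation}
It follows that $\ip{g_k}{x_k-x_{k-1}}=\kappa(\Delta_k-\Delta_{k-1})$. The first
condition is
\begin{equation}\tag{A}\label{A}
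G_k:=\kappa^{-1}\ip{g_k}{x_{k-1}}
=\|p_k\|^2-\tfrac12\ell_k\ip{u_k}{p_k}+(\lambda_k-1)\|w_k\|^2=\Delta_{k-1}.
\end{equation}
It implies $\ip{g_k}{x_k}=\kappa\Delta_k$, that is
\begin{equation}\label{eq:A2}
\sigma_k^2+\tfrac12\ell_k\sigma_k+\lambda_k\|w_k\|^2=\Delta_k .
\end{equation}

The second condition involves a point $\zeta_k=x_k-R_ku_k$ on the line of motion.
It is defined by
\[
\zeta_k=(1-\nu_k)\zeta_{k-1}+\nu_kq_k,\qquad
\nu_k=\frac{\lambda_k\kappa R_{k-1}}{\beta_k\ell_{k-1}+\lambda_k\kappa R_{k-1}},
\]
with $\nu_k=1$ whenever $\beta_k=0$. The point $\zeta_k$ does lie on that line,
because $x_{k-1}-\zeta_k=(1-\nu_k)R_{k-1}u_{k-1}+\nu_kp_k$ is a positive multiple
of $u_k$ when $R_{k-1}>0$. We require that the iterate does not overtake it:
\begin{equation}\tag{B}\label{B}
R_k>0 .
\end{equation}

Assume that \eqref{B} holds before step $k$. Let $\mathcal C$ be the cone generated
by the $\xi_i$. Any two of its elements have a non-negative inner product. We have
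\[
\zeta_k-q_k=(1-\nu_k)(\zeta_{k-1}-q_{k-1}+\xi_k),\qquad
p_k=R_{k-1}u_{k-1}+(\zeta_{k-1}-q_{k-1})+\xi_k .
\]
By induction $\zeta_k-q_k$, $p_k$ and $u_k$ belong to $\mathcal C$. Hence
\begin{equation}\label{eq:pos}
\ell_k>0,\qquad \sigma_k\ge R_k,\qquad \ip{u_k}{u_l}\ge0\quad(l\le k).
\end{equation}
Let $\phi_0$ and $\phi$ be the angles that $p_k$ and $u_k$ make with $u_{k-1}$.
Then $0\le\phi\le\phi_0<\pi/2$. Let $\hat w$ be the unit vector in the direction
of $w_{k-1}+\xi_k$ (if this vector is zero, then $w_k=0$). We have
\begin{equation}\label{eq:w}
w_k=\|p_k\|\sin(\phi_0-\phi)\,(\cos\phi\;\hat w-\sin\phi\;u_{k-1}),\qquad
\lambda_k\kappa\|w_k\|=\beta_k\ell_{k-1}\sin\phi .
\end{equation}

\begin{lemma}\label{lem:cuts}
If all steps satisfy \eqref{A} and \eqref{B}, then \eqref{eq:cuts} holds.
\end{lemma}

\noindent\emph{Proof. Earlier points.} We claim that $\ip{w_k}{u_l}\le0$ for
$l\le k$. This is clear for $l=k$. For $l<k$ it follows by induction from
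\eqref{eq:w}, \eqref{eq:pos} and $\xi_k\perp u_l$. Now let $l<k$ and
$s=x_l-x_{k-1}=\sum_{l<i<k}\ell_iu_i$. By \eqref{eq:g},
\[
\ip{g_k}{s}\le\kappa\ip{p_k}{s}=\kappa\ip{x_{k-1}}{s}
\le\kappa(\Delta_l-\Delta_{k-1}).
\]
Together with \eqref{A}, this gives $\ip{g_k}{x_l}\le\kappa\Delta_l$.

\emph{Later points.} Let $k\ge2$. The linear form $\ip{g_k-g_{k-1}}{\cdot}$
vanishes at $x_{k-1}$. By the first part and \eqref{A}, it is non-positive at
$x_{k-2}$. So it is non-negative at $\zeta_{k-1}$, which lies beyond $x_{k-1}$ on
the same line.

We show by induction on $k$ that, for all $i\le k$, the form
$\ip{g_i-g_k}{\cdot}$ is non-positive at $x_k$ and at $\zeta_k$. Let $i<k$. The
induction hypothesis and the previous paragraph show that this form is
non-positive at $x_{k-1}$ and at $\zeta_{k-1}$. It vanishes at $q_k$, so it is
non-positive at $\zeta_k$. By \eqref{B}, $x_k$ lies on the segment
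$[x_{k-1},\zeta_k]$, which completes the induction. In particular
$\ip{g_i}{x_k}\le\ip{g_k}{x_k}=\kappa\Delta_k$. \hfill$\square$

\paragraph{Parameters and induction.}
Fix a small absolute constant $\epsilon>0$ and set
\[
c=\epsilon^2\,\Psi(3\epsilon^{-2})/8,\qquad \lambda=64/(c^2\epsilon).
\]
Below, $o(1)$ refers to $\kappa\to0$ with these constants fixed. It is uniform
over all rules and all runs. Let $b_k=\ell_k\sigma_k/\sqrt\kappa$ and
$V_k=\ell_k^2/\kappa$. Each step counts for $\sqrt\kappa$ units of time.

We cut each run into \emph{arcs}. The first arc begins at the restart point. An
arc ends at the first iterate, at least half a time unit after its beginning, at
which $b_k\le\epsilon^2\Delta_k$. If the run continues, the next step is a
\emph{braking step} and opens a new arc. All other steps are \emph{ordinary} and
use $\lambda_k=\lambda$. Braking steps will have $\lambda_k\ge\lambda$.

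The construction is homogeneous, so on each arc we choose the unit of length such
that $\Delta=1$ at its beginning. We prove by induction on the steps that
\eqref{A} can be met and that
\begin{equation}\label{eq:inv}
\ell_k\le2\sqrt\kappa,\qquad \sigma_k\ge c,\qquad R_k\ge c/4 .
\end{equation}
Since $\Delta_k$ decreases, the last two bounds survive a change of unit.

\paragraph{Ordinary steps.}
For $\chi=0$, \eqref{eq:w} gives $\|w_k\|\le\|w_{k-1}\|$. By \eqref{eq:dec} and
\eqref{eq:A2},
\[
G_k\le\sigma_{k-1}^2+\lambda\|w_{k-1}\|^2\le\Delta_{k-1}.
\]
(For $k=1$, $G_1\to0$ as $\chi\to0$.) For every $\chi$ and small $\kappa$ we have
$\ell_k\le\beta_k\ell_{k-1}+\kappa\|x_{k-1}\|\le\|x_{k-1}\|$. For $\chi=1$ we have
$p_k=x_{k-1}$, hence $G_k\ge\Delta_{k-1}$. By continuity some $\chi$ satisfies
\eqref{A}. Also $\|g_k\|\le(\lambda+1)\kappa\|x_{k-1}\|$ by \eqref{eq:g}.

For any step that satisfies \eqref{A}, expanding $\|x_k+\ell_ku_k\|^2$,
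$\ip{g_k}{x_{k-1}}$ and $\|g_k-\ell_ku_k\|^2$ gives
\begin{equation}\label{eq:rec}
\begin{aligned}
\Delta_k&=\Delta_{k-1}-\sqrt\kappa\,b_k-\tfrac\kappa2V_k,\\
b_k&=\beta_kb_{k-1}+\sqrt\kappa\,(\Delta_{k-1}-V_k),\\
V_k&=\beta_k^2V_{k-1}+2(\Delta_{k-1}-\Delta_k)-\|g_k\|^2/\kappa .
\end{aligned}
\end{equation}
For ordinary steps the last term is $\mathcal O(\lambda^2\kappa)$.

\paragraph{The first arc.}
In this paragraph $k$ counts the steps from the restart. By \eqref{eq:rec} we have
$V_k+2\Delta_k\le2$, hence $|b_k|\le2$. For $2\le i\le k$,
\[
\beta_{i+1}\cdots\beta_k=\frac{t_{i-1}^2t_i}{t_{k-1}^2t_k}.
\]
Since $t_k\sim k/2$, this product differs from $(i/k)^3$ by a quantity that tends
to zero as $i\to\infty$, uniformly in $k$. Unrolling \eqref{eq:rec} therefore gives
Riemann sums for the integral form of
\[
\Delta'=-b,\qquad b'=\Delta-V-\frac3\theta\,b,\qquad V'=2b-\frac6\theta\,V,
\qquad(\Delta,b,V)(0)=(1,0,0).
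\]
The kernels of this integral form are $1$, $(s/\theta)^3$ and $(s/\theta)^6$, all
bounded by one. By Gronwall's lemma, $(\Delta_k,b_k,V_k)$ is within $o(1)$ of the
solution at $\theta=k\sqrt\kappa$, uniformly for $\theta\le3\epsilon^{-2}$.

Differentiation shows that
\begin{equation}\label{eq:first}
\tfrac14\theta^2\bigl(\Delta+\tfrac12V\bigr)+\Delta-\tfrac12\theta\,b=1 .
\end{equation}
Eliminating $b$ and $V$ shows that $y=\theta^2\Delta$ satisfies \eqref{eq:ode} with
equality. Since $y(0)=0$, we get $\Delta=\Psi$ and $b=-\Psi'$.

By Lemma~\ref{lem:Psi} and \eqref{eq:first}, we have $b/\Delta>0$,
$b/\Delta\sim2/\theta$ and $V/\Delta=1+\mathcal O(\theta^{-3/2})$. So for small
$\epsilon$, unless a restart comes first, the arc ends at a time in
$[\epsilon^{-2},3\epsilon^{-2}]$. At that point
\begin{equation}\label{eq:end}
b_k/\Delta_k=\epsilon^2+o(1),\qquad 1-\epsilon/2\le V_k/\Delta_k\le2 .
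\end{equation}
From time $\frac12$ on we have $b_k\ge\epsilon^2\Delta_k/2$ and
$\Delta_k\ge\Psi(3\epsilon^{-2})/2$. Hence $\sigma_k=b_k/\sqrt{V_k}\ge c$. Earlier
times are treated below with condition \eqref{B}.

\paragraph{Braking steps.}
Assume \eqref{eq:end} at index $k-1$, with $\Delta_{k-1}=1$. We choose $\chi$ such
that $\cos^2\phi_0=(1-\epsilon)/V_{k-1}$. To see that this is possible, note that
the required angle has $\tan^2\phi_0\ge\epsilon/2$, and that the required norm
$\|p_k\|=\sigma_{k-1}/\cos\phi_0=\mathcal O(\epsilon^2)$ is less than one. The value
$\chi=1$ gives $\|p_k\|=\sqrt2$. By \eqref{eq:A2}, the value $\chi=0$ gives
$\tan^2\phi_0\le1/(\lambda c^2)<\epsilon/2$.

For $\lambda_k\ge\kappa^{-3/4}$ we have
$\lambda_k\kappa\|p_k\|\ge c\kappa^{1/4}$ and $\ell_{k-1}\le\sqrt{2\kappa}$, so
$\phi=\phi_0+o(1)$. By \eqref{eq:w}, $(\lambda_k-1)\|w_k\|^2$ is then of exact
order $1/(\lambda_k\kappa)$. Thus $G_k>1$ at $\lambda_k=\kappa^{-3/4}$, whereas
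$\limsup G_k\le\|p_k\|^2<1$ as $\lambda_k\to\infty$. So some
$\lambda_k\ge\kappa^{-3/4}\ge\lambda$ satisfies \eqref{A}. The definition of
$\ell_k$ and \eqref{eq:rec} give
\[
\Delta_k=1+o(1),\qquad b_k=\epsilon^2+o(1),\qquad V_k=1-\epsilon+o(1).
\]

\paragraph{Later arcs.}
The run has now lasted at least $\epsilon^{-2}$ time units, so
$1-\beta_k\le4\epsilon^2\sqrt\kappa$. Let $s\in[0,2]$ be the time since the braking
step. Compare \eqref{eq:rec} with the system $\Delta'=-b$, $b'=\Delta-V$, $V'=2b$.
For small $\kappa$, Gronwall's lemma gives, with absolute implied constants,
\[
b=\frac{\epsilon}{\sqrt3}\sin(\sqrt3\,s)+\mathcal O(\epsilon^2),\qquad
\Delta-V=\epsilon\cos(\sqrt3\,s)+\mathcal O(\epsilon^2),\qquad
\Delta=1-\mathcal O(\epsilon).
\]
By \eqref{eq:rec}, $b$ increases for $s\le\frac12$. Unless a restart comes first,
the arc ends at $s=\pi/\sqrt3+\mathcal O(\epsilon)$, and \eqref{eq:end} holds again.
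Throughout the arc $\epsilon^2/2\le b_k/\Delta_k\le\epsilon$ and $V_k\le2$. This
gives the first two bounds in \eqref{eq:inv}.

\paragraph{Condition \eqref{B}.}
We have
\begin{equation}\label{eq:R}
R_k+\ell_k=\|x_{k-1}-\zeta_k\|\ge\ip{x_{k-1}-\zeta_k}{u_{k-1}}
=R_{k-1}+\nu_k(\sigma_{k-1}-R_{k-1})\ge R_{k-1}.
\end{equation}
At the first step of a run $w_k=0$, so \eqref{A} gives $R_k+\ell_k=\|p_k\|\ge1$. On
the first arc $\ell_k\le\sqrt{2\kappa}$. Hence $\sigma_k\ge R_k\ge\frac14\ge c$ up to
time $\frac12$.

For every other step there are two cases. If $R_{k-1}\ge c/2$, then
$R_k\ge c/2-2\sqrt\kappa\ge c/4$. If $c/4\le R_{k-1}<c/2$, then
$\nu_k\ge\lambda c\sqrt\kappa/16$ for small $\kappa$, and
\[
\nu_k(\sigma_{k-1}-R_{k-1})\ge\lambda c^2\sqrt\kappa/32\ge2\sqrt\kappa\ge\ell_k .
\]
So $R_k\ge R_{k-1}$ by \eqref{eq:R}. This completes the induction.

\paragraph{Conclusion.}
By Lemma~\ref{lem:cuts}, the $x_k$ are the iterates of restarted FISTA on
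\eqref{eq:h}, and $E(x_k)=\kappa\Delta_k$. It remains to show that the first $k$
steps of any run multiply $\Delta$ by at least $e^{-K\theta}$, where
$\theta=k\sqrt\kappa$. Note that $K>K^+\ge0.45$, since $\Psi(4.6)<0.12$.

For $\theta\le\frac15$, \eqref{eq:rec} gives $b_k\le\theta$, hence
$\Delta_k\ge1-2\theta^2\ge e^{-0.45\theta}$. On the rest of the first arc,
$\Delta_k=\Psi(\theta)+o(1)\ge e^{-K\theta}$ because $K>K^+$. On later arcs each step
multiplies $\Delta$ by at least $1-2\epsilon\sqrt\kappa\ge e^{-K\sqrt\kappa}$.
\hfill$\square$

\subsection{Proof of Corollary \ref{cor:exact}}

In the construction of Section~\ref{sec:prooflow}, every run of the given length
multiplies $\Delta$ by $\Psi(T)+o(1)$. This gives the lower bound.

For the upper bound it suffices to show that every limit $\Delta$ in
Lemma~\ref{lem:limit} satisfies $\Delta\le\Psi$ on $(0,2.2]$. The function
$Y=\theta^2(\Psi-\Delta)$ satisfies $Y''+\frac3\theta Y'+3Y\ge0$ and
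$|Y|\le\theta^2$. The function $\varphi=J_1(\sqrt3\,\theta)/\theta$ is a positive
solution of the homogeneous equation on this interval. Hence
$\theta^3\varphi^2(Y/\varphi)'$ is non-decreasing. If it were negative somewhere,
$Y/\varphi$ would be unbounded near zero. So $Y/\varphi$ is non-decreasing. It tends
to zero at zero, and therefore $Y\ge0$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:free}}

We use three facts from \cite{Free}, none of which needs $C>4/\sqrt\rho$.
\begin{itemize}
\item By its Proposition 1,
$E(r_i)\le\min\{1,4/(\rho\kappa n_{i-1}^2)\}\,E(r_{i-1})$.
\item By its Lemma 4, $n_i\le2C/\sqrt\kappa$.
\item By its Lemmas 2 and 5, $E(r_{i+1})\le B\,(F(r_i)-F(r_{i+1}))$ for $i\ge1$,
where $B=4(1+L/L_{min})^2/(\rho\kappa)$.
\end{itemize}
Split the indices $1,\dots,j$ into maximal groups $a<i\le b$ on which $n_{i-1}$ has
a constant value $\bar n$. There are at most $2+\log_2(1/\sqrt\kappa)$ groups. Let
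$m=b-a$ and $\xi=\bar n\sqrt{\rho\kappa}\le8$. It suffices to prove that
\[
E(r_b)\le16B\;2^{-\xi m/2}E(r_a).
\]
If $\xi\ge4$, this follows from the first fact, because $\xi^2/4\ge2^{\xi/2}$ on
$[4,8]$. If $\xi<4$ and $m\le2$, it follows from monotonicity.

If $\xi<4$ and $m\ge3$, then no doubling took place at index $b-1$, so
$\kappa_{b-1}>C^2/\bar n^2$. By the definition of $\kappa_{b-1}$,
\[
F(r_{i-1})-F(r_{b-1})\ge4\bigl(F(r_i)-F(r_{b-1})\bigr),\qquad a<i<b-1 .
\]
Hence $F(r_{b-2})-F(r_{b-1})\le4^{2-m}E(r_a)$, and the third fact gives
$E(r_b)\le16B\,4^{-m}E(r_a)$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:free}}

Consider the first phase, if any, with $\hat\mu\le\mu$, and write
$d_j=d(r_j,X^*)$. Theorem~\ref{thm:up}, applied with $\hat\mu$, shows that
$e^{0.44\,\Theta_j}d_j^2$ is a non-negative supermartingale. By the maximal
inequality, with probability at least $1-\alpha$ it never exceeds $d_0^2/\alpha$.
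Every run ends with $\hat\mu A_k\ge3$, so Lemma~\ref{lem:std} gives
\[
\delta_j\le E(r_{j-1})\le\hat\mu\,d_{j-2}^2/6,\qquad
\delta_1\ge\hat\mu\,d_0^2/3 .
\]
On this event the phase never ends. Hence $\hat\mu\ge\gamma\mu$ throughout, and the
number of phases is at most $2+\log(\hat\mu_0/\mu)/\log(1/\gamma)$.

Now consider any phase. Apply Lemma~\ref{lem:std}(ii) at the point $u$ that lies a
fraction $\mu/\hat\mu_0$ of the way from $r_{j-1}$ to its projection onto $X^*$. This
gives $\delta_j\ge\frac{2\mu}{3\hat\mu_0}E(r_{j-1})$. If the phase reaches $r_j$ with
$j\ge3$, then the test in step 4 was negative at $j-1$. Hence
\[
E(r_j)\le E(r_{j-2})\le\frac{3\hat\mu_0}{2\mu\alpha}\,e^{-0.44\,\Theta_{j-3}}E(r_0).
\]
Each run adds at most $6$ to $\Theta$. The accepted step-sizes satisfy
$\hat\mu\tau_k\ge\min\{\rho\hat\mu/L,\eta\}\ge\gamma\rho\kappa$. By
Lemma~\ref{lem:std}(iii), each iteration therefore adds at least
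$\sqrt{\gamma\rho\kappa}$ to $\Theta$. So the claimed bound holds within each phase,
and the result follows by multiplying over the phases. \hfill$\square$

\begin{thebibliography}{99}\small

\bibitem{AS} M. Abramowitz and I. A. Stegun, \emph{Handbook of Mathematical
Functions}, National Bureau of Standards, 1964.

\bibitem{Alamo} T. Alamo, P. Krupa and D. Limon, \emph{Restart of accelerated
first order methods with linear convergence under a quadratic functional growth
condition}, arXiv:2102.12387.

\bibitem{Alv} F. Alvarez, \emph{On the minimizing property of a second order
dissipative system in Hilbert spaces}, SIAM J. Control Optim. 38 (2000).

\bibitem{Free} J.-F. Aujol, L. Calatroni, C. Dossal, H. Labarri\`ere and
A. Rondepierre, \emph{Parameter-free FISTA by adaptive restart and backtracking},
SIAM J. Optim. (2024). Statement numbers refer to arXiv:2307.14323.

\bibitem{HB} J.-F. Aujol, C. Dossal, H. Labarri\`ere and A. Rondepierre,
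\emph{Heavy Ball momentum for non-strongly convex optimization},
arXiv:2403.06930.

\bibitem{ADR} J.-F. Aujol, C. Dossal and A. Rondepierre, \emph{Convergence rates
of the Heavy-Ball method under the \L ojasiewicz property}, Math. Program. 198
(2023).

\bibitem{Bao} C. Bao, L. Chen, J. Li and D. Sun, \emph{On the nonoccurrence of
gradient restart in Nesterov accelerated gradient method}, arXiv:2610.26546.

\bibitem{BT} A. Beck and M. Teboulle, \emph{A fast iterative
shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging
Sci. 2 (2009).

\bibitem{CC} L. Calatroni and A. Chambolle, \emph{Backtracking strategies for
accelerated descent methods with smooth composite objectives}, SIAM J. Optim. 29
(2019).

\bibitem{DT} Y. Drori and A. Taylor, \emph{On the oracle complexity of smooth
strongly convex minimization}, arXiv:2101.09740.

\bibitem{FQ} O. Fercoq and Z. Qu, \emph{Adaptive restart of accelerated gradient
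methods under local quadratic growth condition}, IMA J. Numer. Anal. 39 (2019).

\bibitem{FW} Q. Fu and A. Wibisono, \emph{Hamiltonian descent algorithms for
optimization: accelerated rates via randomized integration time}, 2025.

\bibitem{HL} O. Hinder and M. Lubin, \emph{A generic adaptive restart scheme with
applications to saddle point algorithms}, arXiv:2006.08484.

\bibitem{NNG} I. Necoara, Yu. Nesterov and F. Glineur, \emph{Linear convergence
of first order methods for non-strongly convex optimization}, Math. Program. 175
(2019).

\bibitem{NY} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method
Efficiency in Optimization}, Wiley, 1983.

\bibitem{OC} B. O'Donoghue and E. Cand\`es, \emph{Adaptive restart for
accelerated gradient schemes}, Found. Comput. Math. 15 (2015).

\bibitem{RG} J. Renegar and B. Grimmer, \emph{A simple nearly optimal restart
scheme for speeding up first-order methods}, Found. Comput. Math. 22 (2022).

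\bibitem{SGB} K. Scheinberg, D. Goldfarb and X. Bai, \emph{Fast first-order
methods for composite convex optimization with backtracking}, Found. Comput.
Math. 14 (2014).

\bibitem{SBC} W. Su, S. Boyd and E. Cand\`es, \emph{A differential equation for
modeling Nesterov's accelerated gradient method: theory and insights}, J. Mach.
Learn. Res. 17 (2016).

\bibitem{THG} A. Taylor, J. Hendrickx and F. Glineur, \emph{Smooth strongly
convex interpolation and exact worst-case performance of first-order methods},
Math. Program. 161 (2017).

\bibitem{WP} Z. Wang and J. Peypouquet, \emph{A unified analysis on the speedup
of accelerated gradient methods: an inertial dynamics approach},
arXiv:2502.16953.

\bibitem{WG} Y. Wu and B. Grimmer, \emph{A parameter-free restart scheme without
logarithmic overheads in sublinear regimes}, arXiv:2605.30502.

\end{thebibliography}
\end{document}
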